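# Sharp rates for learning Banach-valued holomorphic operators from i.i.d. samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of holomorphic operators between Banach spaces from $m$ i.i.d. samples, when the anisotropy sequence is unknown and lies in the monotone space $\ell^p_{\mathsf M}$, $0<p<1$. Adcock, Dexter and Moraga proved generalization bounds for this problem that lose a polylogarithmic factor for Hilbert-valued operators, and a further factor of about $m^{1/2}$ for Banach-valued ones. We remove both losses. We construct tanh networks with one hidden layer of width at most $m$ that achieve the rates $m^{1/2-1/p}$ in the Pettis $L^2$-norm and $m^{1-1/p}$ in the $L^\infty$-norm. Both are optimal up to constants. The usual least-squares loss suffices when the output space has type 2, and a weak form of it suffices for every Banach space. For spaces of type $t>1$, we show that the usual loss costs these networks exactly $m^{1/t-1/2}$ in the worst case. We also show that the Hilbert rate in the Bochner $L^2$-norm is unattainable in general Banach spaces.

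## 1 Introduction

The solution of a parametric partial differential equation defines an operator $F:\mathcal X\to\mathcal Y$ between Banach spaces, and each evaluation of $F$ costs a numerical solve. One therefore wants to learn $F$ from few samples
$$Y_i=F(X_i)+E_i,\qquad X_1,\dots,X_m\sim_{\rm i.i.d.}\mu, \tag{1.1}$$
where $E_i$ is noise. We consider approximations
$$\widehat F=\mathcal D_{\mathcal Y}\circ\widehat N\circ\mathcal E_{\mathcal X}, \tag{1.2}$$
in which the encoder $\mathcal E_{\mathcal X}$ and decoder $\mathcal D_{\mathcal Y}$ are given and the neural network $\widehat N$ is trained.

For holomorphic $F$, the main theorem of Adcock, Dexter and Moraga [1, Thm. 3.1] provides networks whose $L^2$ and $L^\infty$ errors decay like
$$(m/\log^4m)^{\theta+1/2-1/p}\qquad\text{and}\qquad(m/\log^4m)^{\theta+1-1/p}.$$
Here $\theta=0$ if $\mathcal Y$ is a Hilbert space. Otherwise $\theta=1/2$, and the $L^2$ error is measured in the Pettis norm. Their $L^2$ lower bound is $m^{1/2-1/p}$, and they ask whether the loss for Banach spaces can be removed [1, §6].

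### 1.1 Contributions

1. (Theorem 3.1) We remove every logarithm in $m$. This is new even for scalar-valued functions. The constants are uniform over balls of $\ell^p_{\mathsf M}$.
2. (Theorem 3.1) For the loss used in [1], we obtain $\theta=1/t-1/2$ when $\mathcal Y$ has type $t$. In particular, $\theta=0$ for $\mathcal Y=L^q$, $2\le q<\infty$. For a Pettis version of the loss, we obtain $\theta=0$ for every Banach space.
3. (Theorem 3.1) The networks have one hidden layer of width at most $m$. The input encoding error is no longer amplified by a power of $m$ in the $L^2$ bound, and the encoded measure need not be absolutely continuous.
4. (Theorem 4.1) Both rates are optimal up to constants among all adaptive methods. For spaces such as $c_0$ and $L^\infty(0,1)$, the optimal Bochner $L^2$ rate is only $m^{1-1/p}$.
5. (Theorem 4.2) For our networks and the usual loss, the value $\theta=1/t-1/2$ is sharp in the $L^2$ bound for every $t\in(1,2]$.

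### 1.2 Relation to previous work

The lower bound $m^{1/2-1/p}$ originates in [2]. For Hilbert-valued functions and i.i.d. samples, [3] proves the rate $(m/\log m)^{1/2-1/p}$ when the anisotropy is known, and $(m/\log^5m)^{1/2-1/p}$ when it is not. Uniformity over balls of $\ell^p_{\mathsf M}$ costs an extra power of $m$ there. In [3, §4.3] it is suggested that one logarithm may be unavoidable for i.i.d. samples. Our results show that, for the uniform measure, it is avoidable.

The factor $\log^4m$ remains in the recent survey [4] and in the extrapolation bounds of [5]. Recent discretization theorems for general bounded systems also carry logarithms [6]. Bartel and Dũng [7], using [8], obtain rates without logarithms, but for Hilbert spaces, known anisotropy and specially selected points. Statistical noise leads to a different minimax problem, studied in [9].

We follow the strategy of [1]: prove a discrete norm inequality for polynomials that are sparse in the weighted sense of [10], then emulate these polynomials by networks. We depart from it in two main ways.

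First, we select blocks of multi-indices rather than single ones. This reduces the number of candidate supports, as in model-based compressed sensing [11]. The coefficient estimate it requires refines the argument of [12].

Second, we prove a discrete norm inequality with no logarithmic oversampling (Theorem B.7). Such inequalities are known under a dimension-independent moment equivalence or small-ball condition [13, 14]. Those conditions deteriorate with the degree on our polynomial spaces, so we use an induction over scales instead.

The uniform control of the remainder combines an idea of Krieg and Ullrich [15] with random matrix arguments from [16, 17].

## 2 Notation, assumptions and setup

### 2.1 Notation

Let $\mathcal X,\mathcal Y$ be real Banach spaces and $\mu$ a probability measure on $\mathcal X$. The Bochner and Pettis norms of $G:\mathcal X\to\mathcal Y$ are
$$\|G\|_{\rm B}=\|G\|_{L^2_\mu(\mathcal X;\mathcal Y)},\qquad \|G\|_{\rm P}=\sup_{\|y^*\|\le1}\|y^*(G)\|_{L^2_\mu}.$$
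Their discrete versions, for $\boldsymbol y\in\mathcal Y^m$, are
$$\|\boldsymbol y\|_{{\rm B},m}^2=\frac1m\sum_{i=1}^m\|y_i\|^2,\qquad \|\boldsymbol y\|_{{\rm P},m}^2=\sup_{\|y^*\|\le1}\frac1m\sum_{i=1}^m y^*(y_i)^2 .$$
We apply these to $G$ through $y_i=G(X_i)$. Each Pettis norm is at most the corresponding Bochner norm. For scalar functions the two discrete norms agree, and we write $\|\cdot\|_m$.

The space $\mathcal Y$ has *type* $t\in[1,2]$ with constant $T\ge1$ if
$$\Big(\mathbb E\big\|\sum_j\varepsilon_jy_j\big\|^2\Big)^{1/2}\le T\Big(\sum_j\|y_j\|^t\Big)^{1/t}$$
for all finite families $(y_j)$ and independent random signs $\varepsilon_j$. Every space has type 1, and every Hilbert space has type 2, both with $T=1$.

Let $D=[-1,1]^{\mathbb N}$, with uniform probability measure $\varrho$. For a sequence $\boldsymbol b\ge0$, let $\|\boldsymbol b\|_{p,\mathsf M}$ be the $\ell^p$ quasi-norm of $(\sup_{j\ge i}b_j)_i$. With $\mathcal E(\rho)=\{(z+z^{-1})/2:1\le|z|\le\rho\}$, put
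$$\mathcal R(\boldsymbol b)=\bigcup\Big\{\prod_i\mathcal E(\rho_i):\ \rho_i\ge1,\ \sum_i\Big(\frac{\rho_i+\rho_i^{-1}}2-1\Big)b_i\le1\Big\}.$$
The class $\mathcal H(\boldsymbol b)$ consists of the functions $f:D\to\mathcal Y$, continuous in the product topology, that extend holomorphically to $\mathcal R(\boldsymbol b)$ with values in the unit ball of the complexification of $\mathcal Y$.

### 2.2 Assumptions and setup

**Assumption 2.1.**

- (A.I) There is a measurable $\iota:\mathcal X\to D$ such that $\varsigma=\iota\sharp\mu$ satisfies $c_-\varrho\le\varsigma\le c_+\varrho$ for some $c_\pm>0$.
- (A.II) $F=f\circ\iota$, where $f\in\mathcal H(\boldsymbol b)$ and $\|\boldsymbol b\|_{p,\mathsf M}\le R$ for some $0<p<1$ and $R>0$.
- (A.III) The encoder $\mathcal E_{\mathcal X}:\mathcal X\to[-1,1]^{d_{\mathcal X}}$ is measurable.
- (A.IV) $\mathcal E_{\mathcal Y}:\mathcal Y\to\mathbb R^{d_{\mathcal Y}}$ and $\mathcal D_{\mathcal Y}:\mathbb R^{d_{\mathcal Y}}\to\mathcal Y$ are bounded linear operators.

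The symbol $\lesssim$ hides constants depending only on $c_\pm$. Write $\iota_d$ for the first $d$ coordinates of $\iota$, and set $\mathcal Q=\mathcal D_{\mathcal Y}\mathcal E_{\mathcal Y}$ and $a_{\mathcal Y}=\|\mathcal Q\|$. For $q=2,\infty$, the encoding errors are
$$\eta_{\mathcal X,q}=\|\iota_{d_{\mathcal X}}-\mathcal E_{\mathcal X}\|_{L^q_\mu(\mathcal X;\ell^\infty)},\qquad \eta_{\mathcal Y,q}=\|F-\mathcal QF\|_{L^q_\mu(\mathcal X;\mathcal Y)}.$$

Given the data (1.1) and a class $\mathcal N$ of networks, we consider two training problems:
$$\min_{N\in\mathcal N}\|\boldsymbol Y-\mathcal D_{\mathcal Y}\circ N\circ\mathcal E_{\mathcal X}\|_{{\rm B},m}^2, \tag{B}$$
$$\min_{N\in\mathcal N}\|\boldsymbol Y-\mathcal D_{\mathcal Y}\circ N\circ\mathcal E_{\mathcal X}\|_{{\rm P},m}^2. \tag{P}$$
Problem (B) is the one studied in [1]. A *$\tau$-minimizer* is a network whose objective value is within $\tau^2$ of the infimum.

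### 2.3 Discussion of assumptions

Up to null sets, Assumption 2.1 is implied by the assumptions of [1]. There, $\iota$ is also $L_\iota$-Lipschitz, the encoder has the form $\iota_{d_{\mathcal X}}\circ\widetilde{\mathcal D}_{\mathcal X}\circ\widetilde{\mathcal E}_{\mathcal X}$, and $\mathcal E_{\mathcal X}\sharp\mu$ is absolutely continuous. The results of [1] are stated in terms of the upper bound $L_\iota\|\mathcal I_{\mathcal X}-\widetilde{\mathcal D}_{\mathcal X}\circ\widetilde{\mathcal E}_{\mathcal X}\|_{L^q_\mu}$ for $\eta_{\mathcal X,q}$.

## 3 Main results I: upper bounds

**Theorem 3.1 (Generalization bounds without logarithms).** *Let $0<\epsilon<1$, $\log(\mathrm e/\epsilon)\le L\le m$, $n=m/L$ and $d_{\mathcal X}\ge n$. There is a class $\mathcal N$ of tanh networks $\mathbb R^{d_{\mathcal X}}\to\mathbb R^{d_{\mathcal Y}}$ with one hidden layer of width at most $n$, depending only on $m$, $L$ and $c_-$, with the following property.*

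*Suppose that Assumption 2.1 holds and $\eta_{\mathcal X,2}\le n^{-1/2}$. In each case below, with probability at least $1-\epsilon$, for all noise vectors $\boldsymbol E$ and all $\tau\ge0$, every $\tau$-minimizer satisfies*
$$\|F-\widehat F\|_{\rm P}\lesssim a_{\mathcal Y}C\,n^{\theta+1/2-1/p}+\eta_2/\sqrt\epsilon+\tau+\|\boldsymbol E\|_{{\rm B},m}, \tag{3.1}$$
$$\|F-\widehat F\|_{L^\infty_\mu}\lesssim a_{\mathcal Y}C\,n^{\theta+1-1/p}+\eta_\infty+\sqrt n\,\big(\eta_2+\tau+\|\boldsymbol E\|_{{\rm B},m}\big), \tag{3.2}$$
*where $\eta_q=a_{\mathcal Y}\min\{C,\sqrt n\}\,\eta_{\mathcal X,q}+\eta_{\mathcal Y,q}$.*

*(a) For problem (P) and any Banach space $\mathcal Y$, we have $\theta=0$ and $C=C(p,R,c_\pm)$.*

*(b) For problem (B) and $\mathcal Y$ of type $t$ with constant $T$, we have $\theta=1/t-1/2$ and $C=C(p,R,c_\pm,T)$. If $\mathcal Y$ is a Hilbert space, then (3.1) holds with $\theta=0$ and with $\|F-\widehat F\|_{\rm B}$ on the left.*

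The main choice is $L=\log(\mathrm e/\epsilon)$, for which $n$ is proportional to $m$. The bounds of [1, Thm. 3.1] correspond to part (b) with $L=\log^4m+\log(1/\epsilon)$, with $\mathcal Y$ Hilbert or $t=1$, and with $\sqrt n$ in place of $\min\{C,\sqrt n\}$.

The table compares the approximation terms for fixed $\epsilon$, with $\tilde m=m/\log^4m$.

| Output space | $L^2$ in [1] | $L^2$ here | $L^\infty$ in [1] | $L^\infty$ here | Loss used here |
|---|---|---|---|---|---|
| Hilbert | $\tilde m^{1/2-1/p}$ | $m^{1/2-1/p}$ | $\tilde m^{1-1/p}$ | $m^{1-1/p}$ | (B) |
| Type $t$ | $\tilde m^{1-1/p}$ | $m^{1/t-1/p}$ | $\tilde m^{3/2-1/p}$ | $m^{1/t+1/2-1/p}$ | (B) |
| Any Banach | $\tilde m^{1-1/p}$ | $m^{1/2-1/p}$ | $\tilde m^{3/2-1/p}$ | $m^{1-1/p}$ | (P) |

The non-Hilbert output spaces in the experiments of [1] are $L^4$ spaces. These have type 2, so they need no change of loss. Remark B.11 treats their Bochner error.

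As in [1], the hidden layer is chosen from a finite list and the output layer is free. If the hidden layer is fixed and the data lie in the range of $\mathcal D_{\mathcal Y}$, then coordinatewise least squares solves (P), because it minimizes the residual for every $y^*$ at once. The Pettis norm is then needed only to choose the hidden layer.

## 4 Main results II: lower bounds

An *adaptive method* evaluates $F$ at $m$ points, each of which may depend on the earlier values, and returns an arbitrary function $\widehat F$ of the results. For a norm $\|\cdot\|_\bullet$, define
$$\Theta_m(\bullet)=\sup_{\|\boldsymbol b\|_{p,\mathsf M}\le1}\ \inf_{\text{adaptive methods}}\ \sup_{F=f\circ\iota,\ f\in\mathcal H(\boldsymbol b)}\|F-\widehat F\|_\bullet .$$
The method is thus allowed to know $\boldsymbol b$.

**Theorem 4.1 (Exact optimal rates).** *Suppose that (A.I) holds, $0<p<1$ and $\mathcal Y\ne\{0\}$. The following hold with constants depending only on $p$ and $c_\pm$.*

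*(i) $\Theta_m({\rm P})\asymp m^{1/2-1/p}$. If $\mathcal Y$ is a Hilbert space, then also $\Theta_m({\rm B})\asymp m^{1/2-1/p}$.*

*(ii) $\Theta_m(L^\infty_\mu)\asymp m^{1-1/p}$.*

*(iii) If $\mathcal Y$ contains an isometric copy of $\ell^\infty_N$ for every $N$, then $\Theta_m({\rm B})\asymp m^{1-1/p}$.*

*For each $\boldsymbol b$ and fixed $\epsilon$, the upper bounds are attained by i.i.d. samples and a reconstruction independent of $\boldsymbol b$ and $p$. This holds with probability at least $1-\epsilon$, simultaneously for all $f\in\mathcal H(\boldsymbol b)$, with constants depending also on $\epsilon$.*

The lower bound in (i) is due to [1, 2]. What is new in (i) is its attainment by i.i.d. samples. Part (ii) removes the logarithm from [1, Thm. 4.2(i)] and extends that result to adaptive sampling. Part (iii) shows that no method allows the Pettis norm in Theorem 3.1(a) to be replaced by the Bochner norm.

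The next result explains why part (a) of Theorem 3.1 uses a different loss.

**Theorem 4.2 (The exponent for problem (B) is sharp).** *Let $1<t\le2$ and $\mathcal Y=\ell^t\oplus_\infty\mathbb R$, which has type $t$. Let $0<p<1$ and assume (A.I) with $\varsigma=\varrho$. There is $L_0(t)$ such that the following holds whenever $L\ge L_0(t)$ and $n=m/L\ge\log(4m)$.*

*There are an operator, encoders and a decoder satisfying Assumption 2.1, with $R=a_{\mathcal Y}=1$ and zero encoding errors, such that for noiseless data, with probability at least $1/2$, problem (B) over the class constructed for Theorem 3.1 has an exact minimizer with*
$$\|F-\widehat F\|_{\rm P}\ge c(p)\,n^{1/t-1/p},\qquad c(p)>0 .$$

## 5 Conclusions and limitations

In the Pettis and uniform norms, holomorphic operators with values in any Banach space can be learned at the optimal scalar rates, from i.i.d. samples and without knowledge of the anisotropy.

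Several limitations remain. The hidden layers are handcrafted, the weights can be very large, and the constants are far from practical. We give no efficient training algorithm and do not treat fully trainable networks. Theorem 4.2 concerns our class $\mathcal N$ and the $L^2$ exponent only. Finally, we do not determine the optimal Bochner rate for every space between the Hilbert case and the case in Theorem 4.1(iii).

## A Overview of the proofs

### A.1 Additional notation

**Legendre polynomials.** Let $\mathcal F$ be the set of finitely supported multi-indices. Let $\psi_j$ be the orthonormal Legendre polynomials, and set
$$\Psi_\nu(x)=\prod_i\psi_{\nu_i}(x_i),\qquad \omega_\nu=\prod_i(2\nu_i+1),\qquad c_\nu=\int_D f\,\Psi_\nu\,d\varrho .$$
The bounds $|\psi_j|\le\sqrt{2j+1}$ and $|\psi_j'|\le\sqrt{2j+1}\,j(j+1)/2$ give, on $D$,
$$|\Psi_\nu|\le\omega_\nu^{1/2},\qquad |\Psi_\nu(x)-\Psi_\nu(x')|\le\omega_\nu^3\|x-x'\|_\infty. \tag{A.1}$$
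For $S\subset\mathcal F$, put $|S|_*=\sum_{\nu\in S}\omega_\nu^{24}$ and $\mathcal P_S=\operatorname{span}\{\Psi_\nu:\nu\in S\}$. Euclidean norms of vectors are written $|\cdot|$.

**Blocks.** Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. The *profile* of $\nu$ is the sequence $\kappa_j=\sum_{i\in I_j}\nu_i$. A *block* is the set of all multi-indices with a given profile. Let $\mathcal S_k$ be the family of unions of blocks $S$ with $0\in S$ and $|S|_*\le k$.

**A concentration inequality.** Let $Z=\sup_\phi\sum_{i=1}^m\phi(X_i)$, where the supremum is over countably many measurable functions with $0\le\phi\le B$. Then $Z/B$ is self-bounding, so $\log\mathbb E\,\mathrm e^{Z/B}\le(\mathrm e-1)\mathbb EZ/B$ by [18, Thm. 6.12]. Hence
$$\mathbb P(Z>2\mathbb EZ+Bu)\le\mathrm e^{-u},\qquad u>0. \tag{A.2}$$

### A.2 Structure of the argument

In §B.1 we show that $\mathcal S_k$ is small, yet contains sets that give the optimal approximation rate. Section B.2 gives two moment inequalities. Section B.3 bounds the discrete norm of a polynomial from below, and §B.4 bounds that of the remainder from above. We define $\mathcal N$ in §B.5 and combine the estimates in §B.6. Both lower bounds use linear functions of the parameters.

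## B Proof of Theorem 3.1

### B.1 Approximation by unions of blocks

**Lemma B.1 (Counting).** *For $k\ge1$ we have $|\mathcal S_k|\le2^{2\sqrt k}$. The multi-indices in any $S\in\mathcal S_k$ involve only variables $x_i$ with $i\le k$.*

*Proof.* Let $B$ be the block with profile $\kappa$. Counting only its members that have at most one nonzero entry in each $I_j$ gives
$$|B|_*\ge\prod_{j:\kappa_j>0}2^j(2\kappa_j+1)^{24}.$$
If $|B|_*\le k$ and $\kappa_j>0$, then $2^{j+1}\le k$, which proves the second claim. Moreover,
$$\sum_B|B|_*^{-1/2}\le\prod_{j\ge0}\Big(1+2^{-j/2}\sum_{d\ge1}(2d+1)^{-12}\Big)\le2 .$$
So at most $2\sqrt k$ blocks satisfy $|B|_*\le k$. ∎

Let $\bar\omega_\nu$ be the maximum of $\omega_{\nu'}$ over the block of $\nu$. Let $\gamma_\nu\le1$ be the supremum of $\|c_{\nu'}\|$ over that block and over $f\in\mathcal H(\boldsymbol b)$.

**Lemma B.2 (Blockwise summability).** *If $\|\boldsymbol b\|_{p,\mathsf M}\le R$ and $a\ge0$, then $\sum_\nu\bar\omega_\nu^a\gamma_\nu^p\le C(p,R,a)<\infty$.*

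*Proof.* Increasing $\boldsymbol b$ enlarges $\mathcal H(\boldsymbol b)$. After doubling $R$, we may therefore assume that $\boldsymbol b$ is positive and nonincreasing, with $\|\boldsymbol b\|_1\le\|\boldsymbol b\|_p\le R$. Put $\beta_j=b_{2^j}$. Monotonicity gives $\sum_j2^j\beta_j^p\le2R^p$.

*Step 1: A coefficient bound.* A function that is holomorphic and bounded by one in $\mathcal E(\rho)$ lies within $2\rho^{1-s}/(\rho-1)$, on $[-1,1]$, of a polynomial of degree $s-1$ [19, Thm. 8.2]. By orthogonality, this also bounds its $s$th Legendre coefficient. Applying a norming functional and treating one variable at a time, we get
$$\|c_\nu\|\le\prod_{i:\nu_i>0}\frac{2\rho_i^{1-\nu_i}}{\rho_i-1}\qquad\text{whenever}\quad\sum_{i:\nu_i>0}(\rho_i-1)b_i\le2,\quad\rho_i>1 .$$
Here we used $(\rho+\rho^{-1})/2-1\le(\rho-1)/2$.

Let $K=8\mathrm e^23^aR^p$ and choose $J$ with $K2^{J(p-1)}\le1/2$. Split $\nu$ into its head, where $i<2^J$, and its tail. Let $d_0$ and $d$ be their total degrees. Take $\rho_i=1+1/R$ in the head, and $\rho_i=1+\nu_i/(d\beta_j)$ for $i\in I_j$, $j\ge J$. This choice is admissible, and each tail factor is at most $(2d\beta_j/\nu_i)^{\nu_i}$.

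At most $\sigma_j=\min\{\kappa_j,2^j\}$ entries of $\nu$ in $I_j$ are nonzero. Convexity of $s\log s$ gives $\prod_{i\in I_j}\nu_i^{\nu_i}\ge(\kappa_j/\sigma_j)^{\kappa_j}$. Therefore
$$\gamma_\nu\le(2R+2)^{2^J}(1+1/R)^{-d_0}\prod_j\Big(\frac{2d\beta_j\sigma_j}{\kappa_j}\Big)^{\kappa_j},\qquad \bar\omega_\nu\le(2d_0+1)^{2^J}3^d,$$
because the right-hand sides depend only on the profile. Here and below, products run over $j\ge J$ with $\kappa_j>0$.

*Step 2: Summation.* The resulting bound on the sum factors into a head sum and a tail sum. The head sum converges, since it involves finitely many variables and its terms decay geometrically up to polynomial factors.

The number of tails with a given profile is
$$\prod_j\binom{2^j+\kappa_j-1}{\kappa_j}\le\prod_j(2\mathrm e\,2^j/\sigma_j)^{\kappa_j}.$$
Their total contribution is thus at most
$$\prod_j\Big[4\mathrm e\,3^a\,2^j\beta_j^p\,\frac d{\kappa_j}\Big(\frac{d\sigma_j}{\kappa_j}\Big)^{p-1}\Big]^{\kappa_j}.$$
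We have $d\sigma_j/\kappa_j\ge\min\{d,2^J\}$ and $\prod_j(d/\kappa_j)^{\kappa_j}\le\mathrm e^dd!/\prod_j\kappa_j!$. By the multinomial theorem, the tails of degree $d\ge1$ contribute at most $(K\min\{d,2^J\}^{p-1})^d$. This is at most $2^{-d}$ for $d\ge2^J$, so the tail sum converges. Both sums depend only on $p$, $R$ and $a$. ∎

In particular, $\sum_\nu\omega_\nu^3\|c_\nu\|\le C(p,R,3)$. The Legendre series of $f$ therefore converges uniformly, and by continuity its sum is $f$ everywhere.

**Lemma B.3 (Choice of the index set).** *Let $k\ge2$, $a\ge0$ and $\alpha_\nu=\bar\omega_\nu^a\gamma_\nu$. Put $\delta=(2C_0/k)^{1/p}$, where $C_0=C(p,R,24+a)$. There is $S\in\mathcal S_k$, independent of $f\in\mathcal H(\boldsymbol b)$, such that*
$$\sup_{\nu\notin S}\alpha_\nu\le\delta,\qquad\sum_{\nu\notin S}\alpha_\nu^s\le k\delta^s\quad(s\ge1).$$

*Proof.* Lemma B.2 gives $\sum_\nu\omega_\nu^{24}\alpha_\nu^p\le C_0$. The set $S=\{0\}\cup\{\nu:\alpha_\nu>\delta\}$ is a union of blocks, and $|S|_*\le1+C_0\delta^{-p}\le k$. Also $\sum_{\nu\notin S}\alpha_\nu^s\le C_0\delta^{s-p}\le k\delta^s$. ∎

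### B.2 Supporting lemmas

**Lemma B.4 (Weighted hypercontractivity).** *For real coefficients $z_\nu$,*
$$\Big\|\sum_\nu z_\nu\Psi_\nu\Big\|_{L^{16}_\varrho}^2\le\sum_\nu\omega_\nu^4z_\nu^2 .$$

*Proof.* It suffices to consider finite sums. In one variable, write the sum as $z_0+h$, where $h$ has mean zero, and put $H=\|h\|_\infty$. Convexity and Bonami's two-point inequality [20] give
$$\|z_0+h\|_{16}^{16}\le\tfrac12|z_0+H|^{16}+\tfrac12|z_0-H|^{16}\le(z_0^2+15H^2)^8 .$$
Since $\sum_{j\ge1}(2j+1)^{-3}<1/15$, the Cauchy–Schwarz inequality gives $15H^2\le\sum_{j\ge1}(2j+1)^4z_j^2$.

In several variables, write $g=\sum_jg_j\psi_j(x_d)$, where $g_j$ does not depend on $x_d$. The univariate case and the triangle inequality give
$$\|g\|_{16}^2\le\Big\|\sum_j(2j+1)^4g_j^2\Big\|_8\le\sum_j(2j+1)^4\|g_j\|_{16}^2 .$$
Induction on the number of variables completes the proof. ∎

**Lemma B.5 (Legendre series in spaces of type $t$).** *Let $\mathcal Y$ have type $t$ with constant $T$, and put $a=2+\log_3(\mathrm eT)$. For $y_\nu\in\mathcal Y$,*
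$$\Big\|\sum_\nu y_\nu\Psi_\nu\Big\|_{L^2_\varrho(D;\mathcal Y)}\le2\Big(\sum_\nu(\omega_\nu^a\|y_\nu\|)^t\Big)^{1/t}.$$

*Proof.* Again consider finite sums. Let $g_U$ be the sum of the terms with $\operatorname{supp}\nu=U$, and let $g^{(d)}=\sum_{|U|=d}g_U$.

If random vectors $\xi_j$ are conditionally independent and centred, then symmetrization, the type inequality and Minkowski's inequality in $L^{2/t}$ give
$$\Big\|\sum_j\xi_j\Big\|_{L^2}\le2T\Big(\sum_j\|\xi_j\|_{L^2}^t\Big)^{1/t}.$$

We use the standard decoupling by random colouring. For $d\ge1$, colour the variables independently and uniformly with $d$ colours. A set $U$ of size $d$ receives all colours with probability $d!/d^d\ge\mathrm e^{-d}$. For a fixed colouring, apply the last inequality $d$ times to the sum of $g_U$ over such sets, each time conditioning on the variables outside one colour class. Averaging over colourings gives
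$$\|g^{(d)}\|_{L^2}\le(2\mathrm eT)^d\Big(\sum_{|U|=d}\|g_U\|_{L^2}^t\Big)^{1/t}.$$

If $\operatorname{supp}\nu=U$, then $\omega_\nu\ge3^d$. Since $\sum_{j\ge1}(2j+1)^{-2}<1/4$,
$$\|g_U\|_{L^2}\le\sum_{\operatorname{supp}\nu=U}\|y_\nu\|\le(4\mathrm eT)^{-d}\max_{\operatorname{supp}\nu=U}\omega_\nu^a\|y_\nu\|.$$
Combining these bounds leaves a factor $2^{-d}$, which we sum over $d\ge0$. ∎

### B.3 A discrete norm inequality without logarithms

For a measure $\lambda$, we write $\lambda(\phi)=\int\phi\,d\lambda$. The next lemma is a special case of known Poisson concentration results [21]. We include a proof.

**Lemma B.6 (One-sided concentration).** *Let $\Pi$ be a Poisson process on $D$ with finite intensity $\lambda$. Let $Z=\max_j(a_j-\Pi(\phi_j))$ be a finite maximum, where $a_j\in\mathbb R$, $\phi_j\ge0$ and $\lambda(\phi_j^2)\le\sigma^2$. Then $\mathbb E\,\mathrm e^{u(Z-\mathbb EZ)}\le\mathrm e^{u^2\sigma^2/2}$ for $u\ge0$.*

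*Proof.* Write $\Pi=\Pi_1+\dots+\Pi_N$, with independent processes of intensity $\lambda/N$. Let $Z_i$ be the maximum with $\Pi_i$ removed, and let $j_i$ be its first maximizer. Then $j_i$ is independent of $\Pi_i$, and $0\le Z_i-Z\le\Pi_i(\phi_{j_i})$.

Let $\mathbb E_i$ denote expectation given $\Pi_1,\dots,\Pi_i$, and put $W_i=\mathbb E_i(Z_i-Z)\ge0$. Then
$$\mathbb E_iZ-\mathbb E_{i-1}Z=\mathbb E_{i-1}W_i-W_i,\qquad \mathbb E_{i-1}W_i^2\le\frac{\sigma^2}N\Big(1+\frac{\lambda(D)}N\Big).$$
The inequality $\mathrm e^{-s}\le1-s+s^2/2$, for $s\ge0$, bounds the conditional moment generating function of each martingale difference by $\exp(u^2\mathbb E_{i-1}W_i^2/2)$. Iterate over $i$ and let $N\to\infty$. ∎

**Theorem B.7 (Linear sample complexity).** *There are universal constants $c_0,c_1>0$ with the following property. Let $\emptyset\ne S\subset\mathcal F$ satisfy $|S|_*\le k\le c_0c_-m$, and let $x^1,\dots,x^m\sim_{\rm i.i.d.}\varsigma$. With probability at least $1-3\exp(-c_1c_-m/k^{1/3})$,*
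$$\frac1m\sum_{i=1}^mg(x^i)^2\ge\frac{c_-}{32}\|g\|_{L^2_\varrho}^2\qquad\text{for all }g\in\mathcal P_S .$$

The components of $g$ with large weights $\omega_\nu$ have poor moment bounds, but lie in spaces of small dimension. We fix these components first. At each stage we set aside the region where the fixed part is large. That region affects the remaining components only through a centred linear term, whose variance can be absorbed.

*Proof.* In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2_\varrho$, and $C$ denotes universal constants.

*Step 1: Poissonization.* Put $M=c_-m/2$. Extend the sample to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $m/2$. Keep each $x^i$, $i\le N$, independently with probability $c_-/(d\varsigma/d\varrho)(x^i)$. The retained points form a Poisson process $\Pi$ with intensity $M\varrho$. Put $\hat\varrho=\Pi/M$.

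Outside an event of probability at most $2\mathrm e^{-M/3}$, we have $N\le m$ and $\hat\varrho(D)\le2$. It then suffices to show that $\hat\varrho(g^2)\ge1/16$ whenever $\|g\|=1$.

*Step 2: Levels and rounding.* For $l\ge1$, let
$$S_l=\{\nu\in S:2^{l-1}\le\omega_\nu<2^l\},\qquad k_l=2^{-23(l-1)}k .$$
Then $|S_l|\le\sum_{\nu\in S_l}\omega_\nu\le k_l$. Write $\mathcal P_l$, $\mathcal P_{\le l}$ and $\mathcal P_{>l}$ for the spans of the corresponding levels. Lemma B.4 gives
$$\|s\|_{L^4_\varrho}\le4^l\|s\|,\qquad s\in\mathcal P_{\le l}. \tag{B.1}$$

Define $\delta_l>0$ by $\delta_l^2=2^{-l}/(32k_l)$. Let $\mathcal G$ be the finite set of $g\in\mathcal P_S$ with $\|g\|\le2$ whose coefficients on each $S_l$ lie in $\delta_l\mathbb Z$.

A ball of radius $r$ about the origin in $\mathbb R^d$ contains at most $\mathrm e^{r^2}\sum_{z\in\mathbb Z^d}\mathrm e^{-|z|^2}\le\mathrm e^{r^2+d}$ integer points. Hence
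$$\log|\mathcal G\cap\mathcal P_l|\le4\delta_l^{-2}+k_l\le C2^{-22l}k. \tag{B.2}$$

Define
$$Z=\max_{g\in\mathcal G}\big[\tfrac14\|g\|^2-\hat\varrho(g^2)\big].$$
Given $g\in\mathcal P_S$ with $\|g\|=1$, round its coefficients to neighbouring grid values, independently and without bias. The result $\tilde g$ lies in $\mathcal G$, since $\|\tilde g-g\|^2\le1/32$. With expectation over the rounding,
$$\mathbb E\|\tilde g\|^2\ge1,\qquad\mathbb E\tilde g(x)^2\le g(x)^2+\sum_l\delta_l^2k_l\le g(x)^2+\tfrac1{32}.$$
Thus $\hat\varrho(g^2)\ge\frac14-Z-\frac1{32}\hat\varrho(D)$. It remains to show that $Z\le1/8$ with high probability.

*Step 3: The inductive claim.* Put $K_l=768\cdot32^l$. For measurable $G\subset D$, let
$$\mathsf D_G(g)=\tfrac12\varrho(1_Gg^2)-\hat\varrho(1_Gg^2).$$
We claim the following for every $l\ge0$, provided $c_0$ is small enough. If $h\in\mathcal G\cap\mathcal P_{>l}$, $v\in\mathcal P_{\le l}$ and $G$ are deterministic, and $|h|\le K_l$ on $G$, then
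$$\mathbb E\max_{s\in\mathcal P_{\le l},\ s+h\in\mathcal G}\Big[\mathsf D_G(s+h)+2\langle v,s\rangle-\tfrac14\|s\|^2\Big]\le4\|v\|^2+\frac{1-2^{-l}}{16}. \tag{B.3}$$
For $l=0$ we have $s=v=0$, and the left-hand side equals $-\frac12\varrho(1_Gh^2)\le0$.

*Step 4: Fixing level $l$.* Let $l\ge1$ and assume the claim for $l-1$. Write $s=g+s'$ and $v=v_l+v'$, with $g,v_l\in\mathcal P_l$ and $s',v'\in\mathcal P_{\le l-1}$. For each $g$ with $g+h\in\mathcal G$, let $Z_g$ be the maximum in (B.3) over $s'$ alone.

By (B.1), $\|1_G(s+h)\|_{L^4_\varrho}\le2K_l$. So Lemma B.6 applies to each $Z_g$ with $\sigma^2=(2K_l)^4/M$. The maximal inequality for subgaussian variables and (B.2) give
$$\mathbb E\max_gZ_g-\max_g\mathbb EZ_g\le4K_l^2\sqrt{\frac{2\log|\mathcal G\cap\mathcal P_l|}M}\le C2^{-l}\sqrt{\frac kM}\le\frac{2^{-l}}{32}. \tag{B.4}$$
The last inequality holds for small $c_0$, because $k/M\le2c_0$.

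*Step 5: Removing the region of large values.* Fix $g$ and put
$$h'=h+g,\qquad\Delta=G\cap\{|h'|>K_{l-1}\},\qquad G'=G\setminus\Delta .$$
Since $\|h'\|\le2$, we have $\varrho(\Delta)\le4/K_{l-1}^2$. The Cauchy–Schwarz inequality and (B.1) then give
$$\tfrac32\varrho(1_\Delta s'^2)\le\tfrac32\cdot\frac2{K_{l-1}}\cdot4\cdot16^{l-1}=\frac{2^{-l}}{32}.$$
We use the pointwise inequalities
$$(s'+h')^2\ge h'^2+2s'h',\qquad \tfrac12(s'+h')^2-h'^2-2s'h'\le\tfrac32s'^2-\tfrac14h'^2 .$$
They yield
$$\mathsf D_\Delta(s'+h')\le\frac{2^{-l}}{32}-\tfrac14\varrho(1_\Delta h'^2)+(\varrho-\hat\varrho)(1_\Delta h'^2)+2\langle w,s'\rangle, \tag{B.5}$$
where $w\in\mathcal P_{\le l-1}$ has coefficients $(\varrho-\hat\varrho)(1_\Delta h'\Psi_\nu)$.

The third term in (B.5) and the polynomial $w$ both have mean zero. The variance formula for Poisson integrals and (A.1) give
$$\mathbb E\|w\|^2\le\frac kM\varrho(1_\Delta h'^2).$$
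Moreover, $w$ depends only on $\Pi|_\Delta$, which is independent of $\Pi|_{G'}$.

Now $\mathsf D_G=\mathsf D_\Delta+\mathsf D_{G'}$. Condition on $\Pi|_\Delta$ and apply the inductive hypothesis to $h'$, $v'+w$ and $G'$. Since $2\langle v_l,g\rangle-\frac14\|g\|^2\le4\|v_l\|^2$, we obtain
$$\mathbb EZ_g\le4\|v_l\|^2+4\|v'\|^2+\Big(\frac{4k}M-\frac14\Big)\varrho(1_\Delta h'^2)+\frac{2^{-l}}{32}+\frac{1-2^{1-l}}{16}.$$
The third term is nonpositive for small $c_0$. Together with (B.4), this proves (B.3).

*Step 6: Conclusion.* Take $l$ so large that $\mathcal P_{\le l}=\mathcal P_S$, and take $h=v=0$ and $G=D$. Then (B.3) gives $\mathbb EZ\le1/16$.

On $S$ we have $\omega_\nu\le k^{1/24}$. Lemma B.4 therefore gives $\|g\|_{L^4_\varrho}^4\le16k^{1/3}$ for $g\in\mathcal G$. By Lemma B.6,
$$\mathbb P(Z>1/8)\le\exp\big(-2^{-13}M/k^{1/3}\big).$$
Combining this with Steps 1 and 2 proves the theorem. ∎

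### B.4 Bounding the remainder

The next lemma is a dimension-free version of bounds in [16, 17]. Its proof adapts the submatrix recursion of [17].

**Lemma B.8 (Largest singular value).** *Let $\xi_1,\dots,\xi_m$ be i.i.d. in $\ell^2$, with $|\xi_i|^2\le m$ and $\mathbb E|\langle\xi_i,z\rangle|^{16}\le|z|^{16}$ for all $z$. Let $A$ have columns $\xi_i$. Then $\mathbb E\|A\|^2\le Cm$ for a universal constant $C$.*

*Proof.* By adding columns, assume that $m\ge2$ is a power of two. Let $A'$ be an independent copy of $A$ and put $H=A^*A'$.

The off-diagonal part of $A^*A$ equals $4\mathbb E_I[P_IA^*AP_{I^c}]$, where $P_I$ is the projection onto a uniformly random set of coordinates. For fixed $I$, the matrix in brackets has the law of $P_IHP_{I^c}$. Hence
$$\mathbb E\|A\|^2\le m+4\mathbb E\|H\|. \tag{B.6}$$

Let $s\in\{1,2,4,\dots,m/2\}$. For every coordinate subspace of $\mathbb R^m$ of dimension $s$ or $2s$, choose an $s/(4m)$-net of its unit sphere. By the volumetric bound, the nets can be chosen so that their union $\mathcal M_s$ has at most $(7m/s)^{4s}$ elements. Put $u_s=2(m/s)^{7/16}$.

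Given $A'$ and $z\in\mathcal M_s$, the entries of $Hz$ are independent. Each exceeds $u_s\|A'\|$ in modulus with probability at most $u_s^{-16}$. The probability that at least $s$ entries do so for some $z\in\mathcal M_s$ is therefore at most
$$(7m/s)^{4s}(\mathrm em/s)^su_s^{-16s}\le(s/m)^{2s}\le m^{-2}.$$
The same holds for $H^*$, with $A$ in place of $A'$. So with probability at least $1-2/m$, none of these events occurs for any $s$. Assume this is the case.

Let $h(s,s')$ be the largest norm of an $s\times s'$ submatrix of $H$. Approximate a unit vector with $s'\in\{s,2s\}$ coordinates by a net point $z$. Among any $2s$ entries of $Hz$, separate the $s$ largest from the rest. This gives
$$h(2s,s')\le h(s,s')+\sqrt s\,u_s\|A'\|+\frac s{4m}\|H\|.$$
The analogous inequality holds in the second argument, and $h(1,1)\le u_1\|A'\|$.

Now sum over $s$, using $\sum_ss\le m$ and $\sum_s\sqrt s\,u_s\le C\sqrt m$. We get
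$$\|H\|=h(m,m)\le C\sqrt m\,(\|A\|+\|A'\|)+\tfrac12\|H\|.$$
On the exceptional event we have $\|H\|\le m^2$. Thus (B.6) gives $\mathbb E\|A\|^2\le9m+C\sqrt m\,(\mathbb E\|A\|^2)^{1/2}$, which implies the result. ∎

**Lemma B.9 (The remainder).** *Assume (A.I) and (A.II), and let $L\ge1$ and $2\le k\le n=m/L$. Let $\mathcal Y$ have type $t$, take $a$ from Lemma B.5, and take $S,\delta$ from Lemma B.3. Then $r=\sum_{\nu\notin S}c_\nu\Psi_\nu\circ\iota$ satisfies*
$$\|r\|_{L^\infty_\mu}\le n\delta,\qquad\|r\|_{\rm P}\lesssim n^{1/2}\delta,\qquad\|r\|_{\rm B}\lesssim n^{1/t}\delta .$$
*Moreover, each of the following holds with probability at least $1-\mathrm e^{-3L}$.*

*(i) For all $f\in\mathcal H(\boldsymbol b)$ simultaneously, $\|r\|_{{\rm P},m}\lesssim n^{1/2}\delta$. If $\mathcal Y$ is a Hilbert space, the same is true of $\|r\|_{{\rm B},m}$.*

*(ii) For the given $f$, $\|r\|_{{\rm B},m}\lesssim n^{1/t}\delta$.*

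*Proof.* The first three bounds follow from Lemma B.3, combined respectively with (A.1), Parseval's identity and Lemma B.5. Part (ii) follows from them and (A.2), which gives $\|r\|_{{\rm B},m}^2\le2\|r\|_{\rm B}^2+3n\delta^2$.

For (i), consider the indices $\nu\notin S$ with $\alpha_\nu>0$, and set
$$\lambda_\nu=\omega_\nu^{-2}(\alpha_\nu/\delta)^{1/2},\qquad\xi(X)=\big(\lambda_\nu\Psi_\nu(\iota(X))\big)_\nu .$$
Lemmas B.3 and B.4 give $|\xi|^2\le k$ and $\mathbb E|\langle\xi,z\rangle|^{16}\le c_+|z|^{16}$. By Lemma B.8, the variable
$$Z=\sup_{|z|\le1}\sum_i\langle\xi(X_i),z\rangle^2$$
satisfies $\mathbb EZ\lesssim m$. By (A.2), $Z\le2\mathbb EZ+3Lk\lesssim m$ with the stated probability. This event does not depend on $f$.

We have $y^*(r)=\langle\xi,z\rangle$ with $z_\nu=y^*(c_\nu)/\lambda_\nu$. Since $a\ge2$,
$$\sum_\nu\|c_\nu\|^2/\lambda_\nu^2\le\delta\sum_{\nu\notin S}\alpha_\nu\le k\delta^2 .$$
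Thus $\|r\|_{{\rm P},m}^2\le(Z/m)k\delta^2$. In a Hilbert space, sum the inequality $\|y^*(r)\|_m^2\le(Z/m)|z|^2$ over an orthonormal basis of functionals $y^*$. ∎

### B.5 Construction of the network family

We use the finite-difference construction of Mhaskar [22].

**Lemma B.10 (Emulation with one hidden layer).** *For each $\nu\in\mathcal F$ there is a tanh network $N_\nu$ with one hidden layer of at most $\omega_\nu$ neurons such that $\sup_D|N_\nu-\Psi_\nu|\le2^{-m}$. It depends only on the variables in $\operatorname{supp}\nu$, and $N_0=1$.*

*Proof.* Choose $\beta$ at which neither $\tanh$ nor any of its derivatives vanishes. This excludes only countably many values. For $\alpha\le\nu$, as $h\to0$,
$$h^{-\|\alpha\|_1}\sum_{\lambda\le\alpha}(-1)^{\|\alpha-\lambda\|_1}\binom\alpha\lambda\tanh(\beta+h\lambda\cdot x)\longrightarrow\tanh^{(\|\alpha\|_1)}(\beta)\,x^\alpha$$
uniformly on $D$. The polynomial $\Psi_\nu$ is a linear combination of these monomials. For a common $h$, all of them use only the $\prod_i(\nu_i+1)\le\omega_\nu$ neurons indexed by $\lambda\le\nu$. ∎

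Set $k=cn$, where $c=c(c_-)\in(0,1/2]$ is fixed below. If $k<2$, let $\mathcal N=\{0\}$. Otherwise, let
$$\mathcal N=\Big\{\sum_{\nu\in S}w_\nu N_\nu:\ S\in\mathcal S_k,\ w_\nu\in\mathbb R^{d_{\mathcal Y}}\Big\}. \tag{B.7}$$
These networks have width at most $k\le n$. By Lemma B.1, they use at most $d_{\mathcal X}$ inputs.

### B.6 Final arguments

*Proof of Theorem 3.1.* If $k<2$, then $1\le n<2/c$, and the result follows from $\|F\|_{L^q_\mu}\le\eta_{\mathcal Y,q}+a_{\mathcal Y}$. So assume $k\ge2$. Put $\Phi_\nu=N_\nu\circ\mathcal E_{\mathcal X}$, and note that $\mathrm e^{-3L}\le\epsilon/20$.

*Step 1: Stability of the polynomials.* Apply Theorem B.7 to every $S'\in\mathcal S_{2k}$. By Lemma B.1 and the identity $m=kL/c$, the total failure probability is at most
$$3\cdot2^{2\sqrt{2k}}\exp\big(-c_1c_-k^{2/3}L/(2c)\big).$$
This is at most $\mathrm e^{-3L}$ if $c$ is small enough.

*Step 2: Stability of the networks.* Let $\zeta(X)=2^{-m}+\|\iota_{d_{\mathcal X}}(X)-\mathcal E_{\mathcal X}(X)\|_\infty$. Then $\zeta\le3$ and $\|\zeta\|_{L^2_\mu}\le2n^{-1/2}$. By (A.2), $\|\zeta\|_m^2\le35/n$ with probability at least $1-\mathrm e^{-3L}$.

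For $\nu\in S'\in\mathcal S_{2k}$, Lemma B.10 and (A.1) give
$$|\Phi_\nu-\Psi_\nu\circ\iota|\le\omega_\nu^3\zeta. \tag{B.8}$$
Hence a scalar function $G=\sum_{\nu\in S'}z_\nu\Phi_\nu$ differs pointwise from $\sum_{\nu\in S'}z_\nu\Psi_\nu\circ\iota$ by at most $\sqrt{2k}\,|z|\,\zeta$. For small enough $c$, it follows that
$$\|G\|_m\ge\big(\sqrt{c_-/32}-\sqrt{70c}\big)|z|\gtrsim|z|,\qquad\|G\|_{L^2_\mu}\lesssim|z|,\qquad\sup_{\mathcal X}|G|\lesssim\sqrt n\,|z|. \tag{B.9}$$
This fixes $c$.

Now let $G$ have coefficients in $\mathcal Y$. Applying (B.9) to each $y^*(G)$ gives
$$\|G\|_{\rm P}\lesssim\|G\|_{{\rm P},m},\qquad\sup_{\mathcal X}\|G\|\lesssim\sqrt n\,\|G\|_{{\rm P},m}. \tag{B.10}$$
If $\mathcal Y$ is a Hilbert space, summing over an orthonormal basis also gives $\|G\|_{\rm B}\lesssim\|G\|_{{\rm B},m}$.

*Step 3: A comparison network.* Take $S$, $\delta$ and $r$ from Lemma B.9, with $t=T=1$ in case (a). Then $\delta\le Cn^{-1/p}$. The operator $F_*=\sum_{\nu\in S}(\mathcal Qc_\nu)\Phi_\nu$ comes from the network in (B.7) with $w_\nu=\mathcal E_{\mathcal Y}c_\nu$. We have
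$$F-F_*=\mathcal Qr+W,\qquad W=(F-\mathcal QF)+\mathcal Q\sum_{\nu\in S}c_\nu(\Psi_\nu\circ\iota-\Phi_\nu).$$

For $\|y^*\|\le1$, the sum $\sum_{\nu\in S}\omega_\nu^3|y^*(c_\nu)|$ is at most $C$ by Lemma B.2. It is also at most $\sqrt k$, by the Cauchy–Schwarz and Bessel inequalities. So (B.8) gives $\|W\|\le a_{\mathcal Y}C2^{-m}+w$ pointwise, where
$$w=\|F-\mathcal QF\|+a_{\mathcal Y}\min\{C,\sqrt n\}\,\|\iota_{d_{\mathcal X}}-\mathcal E_{\mathcal X}\|_\infty,\qquad\|w\|_{L^q_\mu}\le\eta_q .$$
Markov's inequality and (A.2) show that, with probability at least $1-\epsilon/2-\mathrm e^{-3L}$,
$$\|w\|_m^2\le\min\{2\eta_2^2/\epsilon,\ 2\eta_2^2+3\eta_\infty^2/n\}. \tag{B.11}$$

Let $\bullet={\rm P}$ in case (a) and $\bullet={\rm B}$ in case (b). Since $1\le n\le m$, we have $2^{-m}\le C(p)n^{1/2-1/p}$. After enlarging $C$, Lemma B.9 gives
$$\begin{aligned}\|F-F_*\|_\bullet&\lesssim a_{\mathcal Y}Cn^{\theta+1/2-1/p}+\eta_2,\\ \|F-F_*\|_{L^\infty_\mu}&\lesssim a_{\mathcal Y}Cn^{1-1/p}+\eta_\infty,\\ \|F-F_*\|_{\bullet,m}&\lesssim a_{\mathcal Y}Cn^{\theta+1/2-1/p}+\|w\|_m .\end{aligned} \tag{B.12}$$
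The last line holds with probability at least $1-\mathrm e^{-3L}$. The total failure probability is at most $\epsilon/2+4\mathrm e^{-3L}<\epsilon$.

*Step 4: Error analysis.* Let $\widehat F$ come from a $\tau$-minimizer. Since $F_*$ is feasible,
$$\|\widehat F-F_*\|_{\bullet,m}\le2\|\boldsymbol Y-F_*\|_{\bullet,m}+\tau\le2\|F-F_*\|_{\bullet,m}+2\|\boldsymbol E\|_{{\rm B},m}+\tau .$$
The union of two sets in $\mathcal S_k$ lies in $\mathcal S_{2k}$. So (B.10), and its Hilbert version, apply to $G=\widehat F-F_*$. The triangle inequality and (B.12) now give (3.1) and (3.2), using the first and second bounds in (B.11) respectively. ∎

**Remark B.11 (Bochner error in $L^q$).** Let $\mathcal Y=L^q(\Omega)$ with $2\le q\le16$. Replace the exponent 24 in the definition of $|S|_*$ by any $A\ge24$. This shrinks $\mathcal S_k$, and the proof is unchanged except that $C$ depends on $A$. Now $\omega_\nu\le(2k)^{1/A}$ on every $S'\in\mathcal S_{2k}$.

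Apply Lemma B.4, (B.8) and (B.9) at each point of $\Omega$, and use Minkowski's inequality in $L^{q/2}(\Omega)$. For $G=\sum_{\nu\in S'}y_\nu\Phi_\nu$, this gives
$$\|G\|_{\rm B}\lesssim n^{2/A}\Big\|\Big(\sum_\nu y_\nu^2\Big)^{1/2}\Big\|_{L^q(\Omega)}\lesssim n^{2/A}\|G\|_{{\rm B},m}.$$
So for problem (B), the bound (3.1) holds in the Bochner norm with $\theta=0$ and an extra factor $n^{2/A}$, whose exponent can be made arbitrarily small.

## C Proof of Theorem 4.1

*Step 1: Upper bounds.* Take $L=\log(\mathrm e/\epsilon)$. If $m<L$, the zero approximation suffices. Otherwise, repeat §B.6 with $\mathcal E_{\mathcal X}=\iota_m$, with coefficients $w_\nu\in\mathcal Y$, with $\mathcal E_{\mathcal Y}$ and $\mathcal D_{\mathcal Y}$ equal to the identity, and with $\tau=m^{1/2-1/p}$. That argument never uses the finiteness of $d_{\mathcal Y}$.

Now $w=0$, and we use Lemma B.9(i), so none of the events depends on $f\in\mathcal H(\boldsymbol b)$. This gives the upper bounds in (i) and (ii). The upper bound in (iii) follows from (ii).

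*Step 2: Setup for the lower bounds.* Put $\beta=(2m)^{-1/p}$. Let $b_j=\beta$ for $j\le2m$ and $b_j=0$ otherwise, so that $\|\boldsymbol b\|_{p,\mathsf M}=1$. On $\mathcal R(\boldsymbol b)$ we have $\sum_jb_j|z_j|\le1+\|\boldsymbol b\|_1\le2$. Hence
$$f(x)=\frac\beta2\sum_{j\le2m}x_jy_j\in\mathcal H(\boldsymbol b)\qquad\text{whenever }\|y_j\|\le1. \tag{C.1}$$

Fix an adaptive method, and let $X_1,\dots,X_m$ be the points it selects when every returned value is zero. Define
$$V=\operatorname{span}\{\iota_{2m}(X_i):i\le m\}\subset\mathbb R^{2m},\qquad K=[-1,1]^{2m}\cap V^\perp .$$
If $f$ in (C.1) vanishes on $V$, the method cannot distinguish $F$ from $-F$. Its worst-case error is then at least the norm of $F$.

*Step 3: Parts (i) and (ii).* We use the vertex argument of Pietsch and Stesin (see [23]). A vertex $v$ of $K$ has at least $\dim V^\perp\ge m$ coordinates of modulus one. For a unit vector $y$, take $f(x)=\frac\beta2\langle v,x\rangle y$. By (A.I),
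$$\|F\|_{L^\infty_\mu}=\frac\beta2\|v\|_1\ge\frac{\beta m}2,\qquad\|F\|_{\rm B}=\|F\|_{\rm P}\ge\frac\beta2\sqrt{\frac{c_-m}3}.$$

*Step 4: Part (iii).* Let $v^1,\dots,v^N$ be all the vertices of $K$, and take
$$f(x)=\frac\beta2\big(\langle v^i,x\rangle\big)_{i\le N}\in\ell^\infty_N .$$
This function has the form (C.1) and vanishes on $V$. By duality, $\|f(x)\|=\frac\beta2\operatorname{dist}_{\ell^1}(x,V)$.

Put $s=m/100$. A point of $[-1,1]^{2m}$ within $\ell^1$-distance $s$ of $V$ is within distance $s$ of $\{z\in V:\|z\|_1\le201s\}$. The latter set is covered by $403^m$ balls of radius $s$. An $\ell^1$-ball of radius $2s$ has uniform measure at most $(2s)^{2m}/(2m)!\le(\mathrm e/100)^{2m}$. Therefore
$$\varrho\big(\operatorname{dist}_{\ell^1}(x,V)\le s\big)\le(403\,\mathrm e^2/10^4)^m<\tfrac12 .$$
It follows that $\|F\|_{\rm B}\ge\frac{\beta m}{200}\sqrt{c_-/2}$. ∎

## D Proof of Theorem 4.2

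*Step 1: Setup.* Take $L_0\ge1$ large enough that $k\ge2$. This is possible because $n\ge\log(4m)\ge\log(4L_0)$. Put $d=\lceil n\rceil$ and $\beta=(2d)^{-1/p}$, and define
$$f(x)=(u(x),0),\qquad u(x)=\frac\beta2(x_{d+1},\dots,x_{2d})\in\ell^t_d .$$
As in (C.1), (A.II) holds with $R=1$. Let $\mathcal E_{\mathcal X}=\iota_d$. Let $\mathcal E_{\mathcal Y}$ be the coordinate projection onto $\ell^t_d\oplus_\infty\mathbb R$, and let $\mathcal D_{\mathcal Y}$ be the inclusion.

For $S\in\mathcal S_k$, let $\mathcal V_S$ be the space of combinations of the $\Phi_\nu$, $\nu\in S$, with coefficients in $\ell^t_d$. By (B.10), with probability at least $1-2\mathrm e^{-3}>0.9$, we have
$$\|G(X_i)\|^2\lesssim L^{-1}\sum_j\|G(X_j)\|^2$$
for all $S$, all $i$ and all $G\in\mathcal V_S$. For large $L_0(t)$, this implies
$$\|G(X_i)\|^2\le\frac{t-1}8\sum_{j\ne i}\|G(X_j)\|^2. \tag{D.1}$$

Property (D.1) depends only on the vectors $\iota_d(X_j)$. Condition on a realization of them for which it holds. The targets $u_j=u(\iota(X_j))$ remain independent and uniform on $\frac\beta2[-1,1]^d$.

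*Step 2: Leave-one-out residuals.* We use the following inequality of Ball, Carlen and Lieb [24], valid in $\ell^t$ for $1<t\le2$:
$$\Big\|\frac{y+z}2\Big\|^2+(t-1)\Big\|\frac{y-z}2\Big\|^2\le\frac{\|y\|^2+\|z\|^2}2. \tag{D.2}$$
Let $U_{S,i}$ minimize $\mathcal L_i(U)=\sum_{j\ne i}\|u_j-U(X_j)\|^2$ over $\mathcal V_S$. By (D.1) and (D.2), the value $U_{S,i}(X_i)$ is uniquely determined by $(u_j)_{j\ne i}$. It is therefore independent of $u_i$.

An $\ell^1$-ball of radius $\mathrm e^{-4}d$ has measure at most $\mathrm e^{-3d}$ for the uniform measure on $[-1,1]^d$. Also $\|\cdot\|_t\ge d^{1/t-1}\|\cdot\|_1$. Hence
$$r_{S,i}:=\|u_i-U_{S,i}(X_i)\|\ge2\alpha,\qquad\alpha:=\frac\beta4\mathrm e^{-4}d^{1/t},$$
for all $S$ and $i$, except with conditional probability at most $m2^{2\sqrt k}\mathrm e^{-3d}\le m\mathrm e^{-d}\le1/4$. Both events so far hold together with probability greater than $1/2$.

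*Step 3: All training residuals are large.* Let $\widehat U$ minimize $\sum_j\|u_j-U(X_j)\|^2$ over $\bigcup_S\mathcal V_S$, and choose $S$ with $\widehat U\in\mathcal V_S$. Fix $i$ and put $G=\widehat U-U_{S,i}$. Then
$$4\|G(X_i)\|^2\le\frac{t-1}2\sum_{j\ne i}\|G(X_j)\|^2\le\mathcal L_i(\widehat U)-\mathcal L_i(U_{S,i})\le r_{S,i}^2 .$$
The first inequality is (D.1). The second follows from (D.2), on comparing $U_{S,i}$ with the midpoint of $U_{S,i}$ and $\widehat U$. The third follows from the minimality of $\widehat U$. Thus $\|u_i-\widehat U(X_i)\|\ge r_{S,i}/2\ge\alpha$ for every $i$.

*Step 4: A minimizer with large error.* Since $0\in S$ and $N_0=1$, the operator $\widehat F=(\widehat U,\alpha)$ comes from a network in $\mathcal N$. Its loss is
$$\frac1m\sum_i\max\{\|u_i-\widehat U(X_i)\|,\alpha\}^2=\frac1m\sum_i\|u_i-\widehat U(X_i)\|^2 .$$
No network in $\mathcal N$ has a smaller loss, even in the first component alone. So $\widehat F$ is an exact minimizer of (B). Testing against the second coordinate gives $\|F-\widehat F\|_{\rm P}\ge\alpha\ge c(p)\,n^{1/t-1/p}$. ∎
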